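\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{\textbf{Competitive price management in retail energy markets:
matching equilibria and price rigidity at vanishing intervention cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
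\noindent We study $N\ge2$ symmetric retailers who buy energy at a common Brownian wholesale price and pay a fixed cost $c$ for each price change. They may move simultaneously and react without delay. For a class of demands that includes homogeneous and logit models, and for small $c$, we construct exact pure Markov perfect equilibria in which the common spread follows a band policy and price cuts are matched. We then determine the behaviour of all equilibria of this type as $c$ and the matching tolerance vanish. In contrast with the fourth-root law for one retailer, the continuation region does not shrink. It tends, along subsequences, to an interval that starts at or above the static Nash spread and ends above the monopoly spread, and the spread becomes a reflected Brownian motion. Price increases are of order $c^{1/2}$ and cuts of order $c^{1/3}$. For a homogeneous good with linear demand and no drift, these equilibria retain at least three quarters of the monopoly profit, for every $N$, as $c$ and then the discount rate tend to zero. We also show that these conclusions fail for unrestricted equilibria.
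\end{abstract}

\section{Introduction}

An energy retailer faces a wholesale price that moves continuously, while each change of his own tariff is costly. Basei \cite{Basei} solved this problem for a single retailer whose market share is a given function of his spread, the difference between the retail and the wholesale price. The optimal policy keeps the spread in an interval around the static optimum, and the length of this interval is of order $c^{1/4}$ when the cost $c$ of a price change is small. In that model the competitors do not react. We ask what happens to the policy, and to the small-cost law, when they do.

\medskip
We consider $N$ symmetric retailers who may move simultaneously and react instantly. Let $R(x)$ be the profit of each when all spreads equal $x$, let $n$ be the static Nash spread and let $m>n$ be the monopoly spread, which maximizes $R$. Our hypotheses on demand are in Assumption \ref{ass}. We study \emph{matching equilibria}. In these, the common price is constant while the spread stays in an interval $]a,b[$. At the floor $a$ all retailers raise the spread to $a^*$. At the ceiling $b$ one of them cuts it to $b^*$ and the others follow. Undercutting is matched, except possibly for price differences below a tolerance $\delta$ and for spreads above $b^*$. The equilibrium property is required from every state and against every adapted deviation.

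Theorem \ref{thm:exist} constructs such an equilibrium, for small $c$, for every floor $a\in\,]n,m[$ that satisfies an explicit strict inequality. All floors slightly above $n$ satisfy it. Theorem \ref{thm:limit} is the converse. Along any sequence of matching equilibria with $c,\delta\to0$, the limit points $a$ of the floors lie in $[n,m[$ and satisfy the weak form of the same inequality. Each determines a number $\beta(a)>m$ to which the corresponding ceilings converge, and
\begin{equation}\label{intro}
a^*-a\sim\sigma\sqrt{\frac{c}{k_0(a)}},\qquad\qquad
b-b^*\sim\sqrt[3]{\frac{6\sigma^2c}{|R'(\beta(a))|}},
\end{equation}
where $\sigma$ is the wholesale volatility and $k_0(a)>0$ is given in \eqref{k0}. Thus price changes become small, but the continuation region keeps a length of order one. A fall of the wholesale price is not passed on until the spread exceeds its monopoly level, and profits stay away from the competitive level.

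For a homogeneous good with the linear demand of \cite{Basei} and no drift the prediction is narrow. As $c$, $\delta$ and then the discount rate vanish, the industry earns between $3/4$ and $3N/(4N-1)$ of the monopoly profit, and both bounds are sharp (Corollary \ref{cor}). Static Bertrand competition gives zero. The upper bound, and the exclusion of the limit floor $a=m$, use our treatment of a retailer who refuses to follow a price increase (Remarks \ref{rem:dead} and \ref{rem:conv}).

\medskip
The fourth-root law for a single agent goes back at least to Dixit \cite{Dixit}; see Altarovici et al.~\cite{AMS} and Cai et al.~\cite{CRT} for general versions. Verification theorems for nonzero-sum impulse games are due to A\"id et al.~\cite{ABCCV} and Basei et al.~\cite{BCG}. A\"id et al.~\cite{ABGM} formulate a competitive version of \cite{Basei} with two retailers and a finite horizon, and study it by viscosity and numerical methods. We know of no equilibrium of a retail game of this kind that has been exhibited analytically. Our timing differs from the priority rules of \cite{ABCCV,BCG}, and we do not solve the quasi-variational systems of those papers. We allow several rounds of simultaneous moves at one instant, an idea taken from Simon and Stinchcombe \cite{SS}.

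That prices are rigid when cuts are matched and isolated increases are not is the kinked demand hypothesis of Sweezy \cite{Sweezy}. Borenstein et al.~\cite{BoCaGi} suggest a related explanation for the slow fall of gasoline prices. Without cost shocks, Maskin and Tirole \cite{MT} obtain kinked demand equilibria with alternating moves, and Bhaskar \cite{Bhaskar} obtains collusion from quick responses. The closest work is that of Garrod \cite{Garrod}, building on Lu and Wright \cite{LW}. In a repeated game with price-matching punishments and two cost levels, he shows that the best collusive price is rigid when the levels are close. Markov equilibria of sticky-price oligopolies are computed numerically by Mongey \cite{Mongey}, and analysed for exogenous adjustment times by Wang and Werning \cite{WW}.

\medskip
Our contribution is an exact solution of an $N$-player impulse game with diffusive costs, in which the width of Sweezy's region and the size of the price changes are derived from the equilibrium conditions. The main difficulty is that a retailer who is supposed to match holds an option to wait, and he uses it wherever his payoff has a convex kink. Removing such kinks forces a smooth-fit condition at the floor, although nobody chooses the floor optimally. This condition produces the square root in \eqref{intro}.

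\medskip
Section \ref{sec:form} defines the game and Section \ref{sec:ver} proves a verification theorem. Section \ref{sec:eq} constructs the equilibria. Section \ref{sec:est} proves the converse and studies $c\to0$. Section \ref{sec:ext} treats inelastic demand and equilibria outside the matching class. Section \ref{sec:concl} lists open questions.

\section{Formulation of the game}\label{sec:form}

Let $W$ be a Brownian motion on a filtered space satisfying the usual conditions. The wholesale price is $S_t=s+\mu t+\sigma W_t$, with $\mu\in\rr$ and $\sigma>0$. Retailer $i\in\{1,\dots,N\}$, $N\ge2$, posts a piecewise constant price $P^i$, pays $c>0$ for each change, and discounts at rate $\rho>0$. The state is the vector of spreads $X^i=P^i-S$. Between interventions it moves along a line parallel to $\be=(1,\dots,1)$. We set
\[
\LL f=\frac{\sigma^2}{2}f''-\mu f'-\rho f .
\]
For $\bx\in\rr^N$ we write $x_{\min}$ and $x_{\max}$ for the extreme coordinates. The states $x\be$ form the \emph{diagonal}.

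The profit rates $\pi_i:\rr^N\to\rr$ are Borel, locally bounded and bounded above. They are symmetric in the following sense: there is a function $p$ such that $\pi_i=p(y,x)$ when retailer $i$ has spread $y$ and all his rivals have spread $x$. Put
\[
R(x)=p(x,x),\qquad\qquad g(x)=\sup_{y\in\rr}p(y,x).
\]
The next assumption is in force everywhere except in Proposition \ref{prop:inel}.

\begin{ass}\label{ass}
There are $n<m<\ell\le+\infty$ with the following properties.
\begin{itemize}
\item[(A1)] $R$ is locally Lipschitz, of class $C^1$ on $]-\infty,\ell[$ and nonincreasing on $[m,\infty[$. Moreover $R'>0$ on $]-\infty,m[$, $R'<0$ on $]m,\ell[$, and $R(\ell^-)\le R(n)$.
\item[(A2)] $p$ is continuous on $\{y\ne x\}$, and $g$ is continuous and nondecreasing, with $g(n)=R(n)$ and $g(m)>R(m)$.
\item[(A3)] If $x<n$, then $p(y,x)>R(x)$ for some $y>x$. For each compact $K\subset\,]n,\ell[$ there is $\kappa>0$ such that $p(y,x)\le R(x)-\kappa\min\{y-x,1\}$ for $x\in K$, $y>x$.
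\end{itemize}
\end{ass}

So $n$ is a static Nash spread and $m$ is not. An isolated price increase is profitable below $n$ and unprofitable on $]n,\ell[$.

\begin{ex}\label{ex}
(a) \emph{Homogeneous good.} Let $\Phi(x)=\min\{1,(1-x/\Delta)^+\}$ be the demand function of \cite{Basei} and let $\Pi(x)=x\Phi(x)$. The cheapest retailers share $\Pi(x_{\min})$ equally and the others earn nothing. Then $R=\Pi/N$ and $g(x)=\Pi(x\wedge\Delta/2)^+$. The assumption holds with $n=0$, $m=\Delta/2$, $\ell=\Delta$.

(b) \emph{Logit demand.} Let $\pi_i=x_is_i$, with $s_i=e^{-x_i}/(\lambda+\sum_je^{-x_j})$ and $\lambda>0$. Then $\partial_i\pi_i=s_i(1-x_i(1-s_i))$. On the diagonal $s_i=s(x)=1/(\lambda e^x+N)$ and $R'=s(1-x(1-Ns))$. Each of these derivatives changes sign once. The assumption holds with $\ell=\infty$, where $n(1-s(n))=1$ and $m(1-Ns(m))=1$.
\end{ex}

\begin{defn}[\textbf{Strategies and deviations}]
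A strategy of retailer $i$ is a Borel map $\xi_i:\rr^N\to\rr$ whose action region $A_i=\{\bx:\xi_i(\bx)\ne x_i\}$ meets each line $\bx+\rr\be$ in a closed set. Given $\xi=(\xi_1,\dots,\xi_N)$, play starts from a state $X^{(0)}$ at $\tau_0=0$ and proceeds in rounds. Round $k+1$ occurs at the first time $\tau_{k+1}\ge\tau_k$ at which
\[
X_t=X^{(k)}-(S_t-S_{\tau_k})\be
\]
lies in $\bigcup_jA_j$. The current state $\bx$ is then replaced by $X^{(k+1)}=\xi(\bx)$, and every retailer whose spread changes pays $c$.

A deviating retailer $i$ chooses, after each round $k\ge0$, a stopping time $\vartheta_k\ge\tau_k$ and a new spread that is measurable at $\vartheta_k$. The next round occurs at $\vartheta_k$ or at the first entrance into $\bigcup_{j\ne i}A_j$, whichever is earlier. In that round the rivals apply their strategies, and $i$ adopts his new spread if $\tau_{k+1}=\vartheta_k$.
\end{defn}

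\begin{defn}[\textbf{Equilibrium}]\label{def:eq}
Let $\tau_\infty=\lim_k\tau_k$. The payoff of retailer $i$ is
\begin{equation}\label{J}
J_i=\E\bigg[\int_0^{\tau_\infty}\!\!e^{-\rho t}\pi_i(X_t)\,dt-c\!\!\sum_{k:\ i\text{ moves}}\!\!e^{-\rho\tau_k}
+\ind{\tau_\infty<\infty}\frac{e^{-\rho\tau_\infty}}{\rho}\limsup_{k}\pi_i(X^{(k)})\bigg].
\end{equation}
The profile $\xi$ is a (Markov perfect) equilibrium if, from every initial state, it gives $\tau_\infty=\infty$ a.s.\ and no retailer can increase his payoff by a deviation.
\end{defn}

\begin{remark}\label{rem:dead}
The last term in \eqref{J} concerns deviations only. If one retailer refuses to follow a price increase, his rivals may come back, try again, and so on at the same instant. It is customary to declare such \emph{deadlocks} inadmissible \cite{ABCCV,BCG}, but here this would oblige him to follow by definition. We let him refuse, and award him forever the best profit rate that recurs in the deadlock. Our equilibria remain equilibria under any rule less favourable to him, including the customary one.
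\end{remark}

\begin{defn}[\textbf{Matching equilibrium}]\label{def:match}
An equilibrium is a matching equilibrium with floor $a$, ceiling $b$ and tolerance $\delta$ if the following rules hold for some $a<a^*\le b^*<b$, $0<\delta\le b-b^*$ and $z>b^*$.
\begin{itemize}
\item[(M1)] At $x\be$: if $x\le a$, everybody moves to $a^*$; if $a<x<b$, nobody moves; if $x\ge b$, retailer $1$ alone moves, to $b^*$.
\item[(M2)] If $x_{\max}-x_{\min}\ge\delta$ and $x_{\min}<z$, the cheapest retailers stay and the others move to $x_{\min}$.
\end{itemize}
Nothing is prescribed at the remaining states.
\end{defn}

\section{Verification theorem}\label{sec:ver}

Fix a profile $\xi$. Let $D_i=\rr^N\setminus\bigcup_{j\ne i}A_j$ be the set on which retailer $i$ can let time pass. We write $(y,\xi_{-i}(\bx))$ for the outcome of a round at $\bx$ in which he chooses $y$.

\begin{prop}[\textbf{Verification theorem}]\label{prop:ver}
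Suppose that $\xi$ gives $\tau_\infty=\infty$ a.s.\ from every state. Let $V_1,\dots,V_N$ be bounded Borel functions on $\rr^N$ such that, for each $i$:
\begin{itemize}
\item[(i)] $V_i(\bx)\ge V_i(y,\xi_{-i}(\bx))-c\ind{y\ne x_i}$ for all $\bx$ and $y$, with equality for $y=\xi_i(\bx)$;
\item[(ii)] for each $\bx$ and each component $I$ of $\{u:\bx+u\be\in D_i\}$, the function $f(u)=V_i(\bx+u\be)$ is $C^1$ and piecewise $C^2$ on $\bar I$, with bounded derivatives, and $\LL f(u)+\pi_i(\bx+u\be)\le0$ a.e.\ on $I$, with equality outside $A_i$;
\item[(iii)] under any deviation of $i$, $\limsup_k\pi_i(X^{(k)})\le\rho\liminf_kV_i(X^{(k)})$ a.s.\ on the event that $\tau_\infty<\infty$ and $i$ moves finitely often.
\end{itemize}
Then $\xi$ is an equilibrium with payoffs $V_i$.
\end{prop}

\begin{proof}
Fix $X^{(0)}=\bx$ and a deviation of $i$. Let $B_k$ be his discounted profit on $[0,\tau_k]$ minus his discounted costs in the first $k$ rounds. Let $E_k=e^{-\rho\tau_k}V_i(X^{(k)})$, with $E_k=0$ if $\tau_k=\infty$. On $[\tau_k,\tau_{k+1}[$ the state stays in one of the intervals in (ii). It\^o's formula there, followed by (i) at $\tau_{k+1}$, shows that $\E[B_k+E_k]$ is nonincreasing. Hence $\E[B_k+E_k]\le V_i(\bx)$.

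Since $\pi_i$ is bounded above, monotone and dominated convergence give $\E B_k\to\E B_\infty$. If this limit is $-\infty$, so is $J_i$. Otherwise $i$ moves finitely often a.s.\ on $\{\tau_\infty<\infty\}$, and Fatou's lemma with (iii) gives $J_i\le V_i(\bx)$. If $i$ follows $\xi_i$, all the inequalities are equalities and $E_k\to0$ boundedly, so $J_i=V_i(\bx)$.
\end{proof}

\section{Equilibrium price strategies}\label{sec:eq}

We first describe the candidate, then solve the system that defines it, and finally check the hypotheses of Proposition \ref{prop:ver}.

\subsection{A candidate for the equilibrium}

Under (M1)--(M2), every retailer pays $c$ once each time the common spread leaves $]a,b[$. All of them therefore have the same payoff $U(x)$ at $x\be$. Given the floor $a$, we look for $U\in C^1(\rr)$ and $a<a^*\le b^*<b$ such that
\begin{equation}\label{sys}
\begin{cases}
\LL U+R=0&\text{on }]a,b[,\\
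U=U(a^*)-c&\text{on }]-\infty,a],\\
U=U(b^*)-c&\text{on }[b,\infty[,\\
U'(a)=U'(b^*)=U'(b)=0.
\end{cases}
\end{equation}
Proposition \ref{prop:nec} will show that these conditions are necessary. The solutions found in Lemma \ref{lem:sys} increase strictly on $[a,b^*]$ and decrease strictly on $[b^*,b]$. For such a solution put $\delta=b-b^*$. The function $U(x)-U(x-\delta)$ is positive at $b^*$ and equals $-c$ at $b$, so we can fix
\begin{equation}\label{z}
z\in\,]b^*,b[\quad\text{with}\quad U(z)=U(z-\delta).
\end{equation}

\begin{defn}\label{def:cand}
The candidate profile is given by (M1), (M2) and the rule
\begin{itemize}
\item[(M3)] at all other states, everybody moves to $(x_{\min}\wedge z)-\delta$.
\end{itemize}
The candidate payoffs are
\[
V_i(\bx)=\begin{cases}
U(x_{\min})-c\ind{x_i>x_{\min}}&\text{where (M1) or (M2) applies},\\
U\big((x_{\min}\wedge z)-\delta\big)-c&\text{where (M3) applies}.
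\end{cases}
\]
\end{defn}

The difference $x_{\max}-x_{\min}$ is constant on each line $\bx+\rr\be$, so the action regions are closed along these lines. Rule (M3) is never used on an equilibrium path that starts on the diagonal. It is included because, with differentiated products, a retailer acting alone would postpone matching a very small price difference.

\subsection{Existence and uniqueness for the smooth-fit system}

Let $\theta_-<0<\theta_+$ be the roots of $\frac{\sigma^2}{2}\theta^2-\mu\theta-\rho=0$, and set
\[
\psi(u)=\frac{2}{\sigma^2}\,\frac{e^{\theta_+u}-e^{\theta_-u}}{\theta_+-\theta_-},\qquad\qquad q(u)=e^{-\theta_-u}-e^{-\theta_+u}.
\]
Both functions vanish at $0$ and are strictly increasing. For $x>a$ define
\[
F_a(x)=\frac{1}{\psi(x-a)}\int_a^x\psi(x-y)R'(y)\,dy,\qquad G_a(x)=\int_a^xq(y-a)R'(y)\,dy .
\]
Let $U$ solve $\LL U+R=0$ with $U'(a)=0$, and put $k=\rho U(a)-R(a)=\frac{\sigma^2}{2}U''(a)$. The number $k$ determines $U$. Since $\LL U'=-R'$, variation of constants gives
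\begin{equation}\label{Uprime}
U'(x)=\psi(x-a)\big(k-F_a(x)\big),\qquad x>a .
\end{equation}
With $\gamma=\theta_++\theta_-$, Abel's identity reads
\[
\psi'(x-y)\psi(x-a)-\psi(x-y)\psi'(x-a)=\frac{2}{\sigma^2}e^{\gamma(x-y)}\psi(y-a).
\]
As $e^{-\gamma u}\psi(u)$ is a positive multiple of $q(u)$, it follows that
\begin{equation}\label{sign}
F_a'(x)\text{ has the sign of }G_a(x).
\end{equation}
Also $F_a(a^+)=0$, because $|F_a(x)|\le\int_a^x|R'|$. These facts hold for every $a\in\rr$.

\begin{lemma}\label{lem:beta}
There is $n_0<n$ such that, for $a\in\,]n_0,m[$, the function $G_a$ has a unique zero $\beta(a)$ in $]a,\infty[$. It satisfies $m<\beta(a)<\ell$, depends continuously on $a$, and tends to $m$ as $a\to m$. The function $F_a$ increases strictly on $]a,\beta(a)]$ and decreases strictly afterwards.
\end{lemma}

\begin{proof}
Let $a<m$. By (A1), $G_a$ is positive on $]a,m]$, strictly decreasing on $[m,\ell[$ and nonincreasing on $[m,\infty[$. The function
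\[
G_a(x)-q(m-a)\big(R(x)-R(a)\big)=\int_a^x\big(q(y-a)-q(m-a)\big)R'(y)\,dy
\]
is negative and nonincreasing for $x>a$. If $a\ge n$, then $R(\ell^-)\le R(a)$, so $G_a$ is negative at some point of $]m,\ell[$. By continuity this persists for $a$ slightly below $n$. Hence $G_a$ has exactly one zero and changes sign there, which also gives the continuity of $\beta$. At $x=\beta(a)$ the display yields $R(\beta(a))>R(a)$, so $\beta(a)\to m$ as $a\to m$. The last claim follows from \eqref{sign}.
\end{proof}

For $a\in\,]n_0,m[$ define the continuous function
\begin{equation}\label{k0}
k_0(a)=F_a(\beta(a))=\max_{x>a}F_a(x)>0 .
\end{equation}
Let $U^0_a$ be the solution with $k=k_0(a)$ on $[a,\beta(a)]$, extended by constants to $\rr$. By \eqref{Uprime} it is nondecreasing, and its first two derivatives vanish at $\beta(a)$. This is the super-contact condition of singular control \cite{Dumas}. Consequently
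\begin{equation}\label{bounds}
R(a)+k_0(a)=\rho U^0_a(a)\le\rho U^0_a\le\rho U_a^0(\beta(a))=R(\beta(a)).
\end{equation}

\begin{lemma}\label{lem:sys}
Let $a\in\,]n_0,m[$. System \eqref{sys} has at most one solution, and it has one if $c$ is small. The solution satisfies $b^*<\beta(a)<b$, with $U'>0$ on $]a,b^*[$ and $U'<0$ on $]b^*,b[$.
\end{lemma}

\begin{proof}
By \eqref{Uprime}, $b^*$ and $b$ must be two roots of $F_a=k$. By Lemma \ref{lem:beta}, two roots exist exactly when $\max\{0,F_a(\infty)\}<k<k_0(a)$. They are then the only roots, they lie on either side of $\beta(a)$, and $U'$ has the stated signs. The condition $U(b^*)-U(b)=c$ becomes
\begin{equation}\label{Ck}
\int_a^\infty\psi(x-a)\big(F_a(x)-k\big)^+dx=c .
\end{equation}
On this range of $k$ the left-hand side is continuous and strictly decreasing, and it tends to $0$ as $k\uparrow k_0(a)$. So $k$ is unique, and it exists for small $c$. Finally, $U(a^*)=U(a)+c$ has at most one root in $]a,b^*]$. It has one for small $c$, since $U(b^*)-U(a)\to U_a^0(\beta(a))-U^0_a(a)>0$.
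\end{proof}

\begin{lemma}\label{lem:asy}
Let $c_j\to0$ and $a_j\to a\in\,]n_0,m[$, and let $(U_j,a_j^*,b_j^*,b_j)$ solve \eqref{sys} with data $(a_j,c_j)$. Then $b_j\to\beta(a)$, $U_j\to U^0_a$ uniformly on $\rr$, and
\begin{equation}\label{asy}
a_j^*-a_j\sim\sigma\sqrt{\frac{c_j}{k_0(a)}},\qquad\qquad b_j-b_j^*\sim\sqrt[3]{\frac{6\sigma^2c_j}{|R'(\beta(a))|}} .
\end{equation}
\end{lemma}

\begin{proof}
Write $\beta=\beta(a)$ and $k_j=\rho U_j(a_j)-R(a_j)<k_0(a_j)$. If $k_j\le k_0(a)-\varepsilon$ along a subsequence, the integrals in \eqref{Ck} stay away from zero, because $F$ is jointly continuous near $(a,\beta)$. Hence $k_j\to k_0(a)$. For small $\varepsilon>0$ we then have $F_{a_j}(\beta\pm\varepsilon)<k_j$ eventually, while $\beta(a_j)\to\beta$. Thus $b_j^*,b_j\to\beta$. The solutions of the differential equation with data $(a_j,k_j)$ converge in $C^2_{\rm loc}$, which gives $U_j\to U^0_a$.

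Since $U_a^0$ increases strictly on $[a,\beta]$, we get $a_j^*\to a$. By Taylor's formula,
\[
c_j=U_j(a_j^*)-U_j(a_j)=\big(k_0(a)/\sigma^2+o(1)\big)(a_j^*-a_j)^2 .
\]
On $[b_j^*,b_j]$, both $w_j=U_j'$ and $w_j'$ tend to $0$ uniformly. From $\LL w_j=-R'$ we get $w_j''\to2|R'(\beta)|/\sigma^2$ uniformly there. As $w_j$ vanishes at both ends, the error formula for the trapezoidal rule gives
\[
c_j=-\int_{b_j^*}^{b_j}w_j=\frac{(b_j-b_j^*)^3}{12}\Big(\frac{2|R'(\beta)|}{\sigma^2}+o(1)\Big).\qedhere
\]
\end{proof}

\subsection{Verification of the candidate}

\begin{thm}[\textbf{Existence}]\label{thm:exist}
Under Assumption \ref{ass}, let $a\in\,]n,m[$ satisfy
\begin{equation}\label{cond}
g(a)-R(a)<k_0(a).
\end{equation}
For all sufficiently small $c$, the profile of Definition \ref{def:cand} is a matching equilibrium with floor $a$ and payoffs $V_i$. Its tolerance $\delta=b-b^*$ tends to $0$ with $c$. Condition \eqref{cond} holds for all $a>n$ close enough to $n$.
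\end{thm}

\begin{proof}
The last claim follows by continuity from $g(n)=R(n)$ and $k_0(n)>0$. By Lemma \ref{lem:asy}, as $c\to0$ we have $a^*\to a$, $b\to\beta(a)<\ell$ and $\rho U(a)\to R(a)+k_0(a)$, and $\delta$ is of exact order $c^{1/3}$. By \eqref{cond} and (A3), for small $c$,
\begin{gather}
g(a^*)+\rho c\le\rho U(a),\label{small1}\\
p(y,x)+\rho c\le R(x)\qquad\text{for }a\le x\le b,\ y\ge x+\delta.\label{small2}
\end{gather}
From any state, the profile reaches $\{x\be:a<x<b\}$ in at most three rounds. Each later exit from this set causes at most two rounds, and between two exits $S$ must move by at least $\min\{a^*-a,\delta\}$. Hence $\tau_\infty=\infty$. We check the three conditions of Proposition \ref{prop:ver}.

\emph{Condition (i).} Equality for $y=\xi_i(\bx)$ follows from \eqref{sys} and Definition \ref{def:cand}. For the inequality, note first that
\begin{equation}\label{mono}
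U(y)\le U(x)\qquad\text{if }x\le z\text{ and }y\le x-\delta .
\end{equation}
For $x\le b^*$ this is monotonicity. For $b^*<x\le z$ we have $U(y)\le U(z-\delta)=U(z)\le U(x)$.

Let $v(y,x)$ be the value of $V_i$ when $i$ has spread $y$ and all his rivals have spread $x$. For $x\le z$ and $y\ne x$ there are three possibilities. If $y\le x-\delta$, then $v(y,x)=U(y)$. If $y\ge x+\delta$ and $x<z$, then $v(y,x)=U(x)-c$. Otherwise $v(y,x)=U((x\wedge y)-\delta)-c$. By \eqref{mono},
\begin{equation}\label{key}
v(y,x)\le U(x)-c\ind{y>x}\qquad\text{for all }y\in\rr,\ x\le z .
\end{equation}
Moreover, $V_i\le U(b^*)$ everywhere.

Consider a state $x\be$ with $x>a$. If $x\le z$, no rival moves, and by \eqref{key} a move of $i$ yields at most $U(x)-c$. If $x>z$, a move yields at most $U(b^*)-c=U(b)\le U(x)$. Staying is either prescribed or, for $i=1$ and $x\ge b$, leaves the state unchanged.

At every other state $\bx$, the round takes all rivals to a common spread $x'<z$, we have $\xi_i(\bx)=x'$, and $V_i(\bx)=U(x')-c\ind{x_i\ne x'}$. By \eqref{key}, a move yields at most $U(x')-c$, and so does staying if $x_i>x'$. The case $x_i<x'$ occurs only at a joint increase, where $x_i\le a$ and $x'=a^*$. Then $v(x_i,a^*)$ equals $U(a)$ or $U(a)-c$, while $V_i(\bx)=U(a)$.

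\emph{Condition (ii).} The set $D_i$ has two parts. The first lies on the diagonal. It corresponds to $]a,b[$ for $i\ne1$ and to $]a,\infty[$ for $i=1$, and there $V_i=U$. On $]a,b[$ we have $\LL U+R=0$. For $x>b$, since $b>m$,
\[
\LL U(x)+R(x)\le R(b)-\rho U(b)=-\frac{\sigma^2}{2}U''(b^-)\le0 .
\]
The last inequality holds because $U'<0$ on $]b^*,b[$ and $U'(b)=0$.

In the second part the rivals have a common spread $x<z$, and $x_i=x+d$ with $d\ge\delta$. There $V_i=U(x)-c$, and by \eqref{z} this formula remains valid at $x=z$. The function $U-c$ is $C^1$, also at $a$. Finally,
\[
\LL(U-c)(x)+p(x+d,x)=\begin{cases}p(x+d,x)+\rho c-R(x),&a<x<z,\\ p(x+d,x)+\rho c-\rho U(a),&x<a.\end{cases}
\]
The first expression is nonpositive by \eqref{small2}. So is the second, by \eqref{small1} and the monotonicity of $g$.

\emph{Condition (iii).} Consider the play after the last move of $i$. Say that $i$ is \emph{isolated} if his rivals have a common spread $x\le x_i-\delta$. Once isolated he remains so, and his rivals move only from $x\ge z$ to $z-\delta$. By the continuity of $S$, this gives $\tau_\infty=\infty$.

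Every round under (M3) isolates $i$. A cut under (M1), when $i\ne1$, isolates him within two rounds. A round under (M2) ends on the diagonal, isolates him, or is followed by a round under (M3). Thus, if $\tau_\infty<\infty$, the rounds eventually alternate between joint increases and returns to the diagonal under (M2). They all take place at one instant, with $x_i=y\le a$ and the rivals alternating between $a^*$ and $y$. At both states $V_i=U(a)$, and $\pi_i\le g(a^*)\le\rho U(a)$ by \eqref{small1}.
\end{proof}

\section{Behaviour for small intervention costs}\label{sec:est}

We now consider arbitrary matching equilibria, whatever they prescribe outside (M1)--(M2).

\paragraph{Necessary conditions.}

\begin{prop}\label{prop:nec}
In every matching equilibrium, the common payoff $U$ on the diagonal solves \eqref{sys}. Moreover,
\begin{align}
p(y,x)&\le R(x)-\rho c&&\text{for }a<x<b^*,\ y\ge x+\delta,\label{nec1}\\
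p(y,a^*)&\le\rho U(a)&&\text{for }y\le a\wedge(a^*-\delta).\label{nec2}
\end{align}
\end{prop}

\begin{proof}
By the strong Markov property, $U$ is continuous, of class $C^2$ on $[a,b]$, and satisfies the first three lines of \eqref{sys}. Where (M2) applies, the payoffs are $U(x_{\min})-c\ind{x_i>x_{\min}}$.

We use the following test. At a state in $D_i$, retailer $i$ can wait until $S$ has moved by a small $\varepsilon$ and then conform. The mean waiting time is asymptotic to $\varepsilon^2/\sigma^2$, and each direction has probability $1/2+O(\varepsilon)$. Suppose his equilibrium payoff $f$ along the line is continuous and piecewise $C^2$. As the deviation is unprofitable, the terms of order $\varepsilon$ give $f'(x^+)\le f'(x^-)$. If $f$ is $C^2$ and $\pi_i$ is continuous along the line near $x$, the terms of order $\varepsilon^2$ give $\LL f+\pi_i\le0$ there.

Let the rivals of $i$ have spread $x<b^*$ and let $x_i\ge x+\delta$, so that $f=U-c$. The test gives \eqref{nec1}, and at $x=a$ it gives $U'(a^+)\le0$. Retailer $i$ could also move to $a\wedge(x-\delta)$. He would be matched and receive $U(a)-c$. Hence $U(x)\ge U(a)$, and so $U'(a^+)=0$.

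At $x\be$ with $x\ge b\vee(z+\delta)$, retailer $1$ can cut to any $y<z$ and receive $U(y)-c$. Thus $b^*$ maximizes $U$ on $]-\infty,z[$, and $U'(b^*)=0$. The test for retailer $1$ at $b\be$ gives $U'(b^-)\ge0$. At $(b-\varepsilon)\be$ he can cut to $b^*-\varepsilon$ and be matched, so
\[
U(b-\varepsilon)\ge U(b^*-\varepsilon)-c=U(b)+O(\varepsilon^2).
\]
Hence $U'(b^-)=0$.

Finally, start at $y\be$ with $y$ as in \eqref{nec2}, and let one retailer never move. His rivals alternate between $a^*$ and $y$ at time $0$. By \eqref{J} he receives at least $p(y,a^*)/\rho$, whereas conforming gives $U(a)$.
\end{proof}

\paragraph{The limit as $c\to0^+$.} Define
\[
\mathcal A=\{a\in[n,m[\ :\ g(a)-R(a)\le k_0(a)\}.
\]
By \eqref{bounds}, $g(a)\le R(m)<g(m)$ on $\mathcal A$. Hence $\mathcal A$ is a compact subset of $[n,m[$.

\begin{thm}[\textbf{Rigidity}]\label{thm:limit}
Under Assumption \ref{ass}, consider matching equilibria with costs $c_j\to0$ and tolerances $\delta_j\to0$. The floors $a_j$ are bounded and all their limit points belong to $\mathcal A$. For large $j$, the pair $(a_j,c_j)$ determines $U_j,a_j^*,b_j^*,b_j$. Along any subsequence with $a_j\to a$:
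\begin{itemize}
\item[(i)] $b_j\to\beta(a)$, where $a<m<\beta(a)$, and the price changes satisfy \eqref{asy};
\item[(ii)] $U_j\to U_a^0$ uniformly, and $\rho U^0_a\ge R(n)+\min_{\mathcal A}k_0>R(n)$;
\item[(iii)] from $x\be$ with $x\in[a,\beta(a)]$, the common spread converges to the process $x-\mu t-\sigma W_t$ reflected at $a$ and $\beta(a)$, uniformly in time and over paths.
\end{itemize}
In particular, $\liminf_j(b_j-a_j)\ge m-\max\mathcal A>0$.
\end{thm}

\begin{proof}
\emph{Step 1: $a_j<m$ and $\liminf b_j^*\ge m$.} We drop the index for a moment. By Proposition \ref{prop:nec} and \eqref{Uprime}, $F_a(b^*)=F_a(b)=k$. The function $F_a$ is not constant on $[b^*,b]$, because $U(b^*)-U(b)=c$. By \eqref{sign}, $G_a$ takes both signs on $]b^*,b[$. If $a\ge m$ we would have $G_a\le0$, so $a<m$. Then $G_a$ is positive on $]a,m]$ and nonincreasing afterwards. It follows that $b>m$, and that $F_a$ first increases and then decreases. Therefore $U'\le0$ on $[b^*,b]$, and $\int_{b^*}^b|U'|=c$.

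Suppose that $b_j^*\le m-\eta$ along a subsequence, with $\eta>0$. Then $U_j'\to0$ in $L^1(m-\eta,m)$. Passing to the limit in $\LL U_j'=-R'$ in the sense of distributions gives $R'=0$ on this interval, contrary to (A1).

\emph{Step 2: $\liminf a_j\ge n$.} Otherwise some $x<n$ lies in $]a_j,b_j^*[$ for infinitely many $j$. By (A3), there is $y>x$ with $p(y,x)>R(x)$. This contradicts \eqref{nec1} once $\delta_j\le y-x$. Hence $a_j\in\,]n_0,m[$ for large $j$, and Lemma \ref{lem:sys} gives the uniqueness claim.

\emph{Step 3: limit points lie in $\mathcal A$.} Let $a_j\to a\in[n,m]$. Suppose first that $a=m$. Then $a_j<a_j^*<\beta(a_j)\to m$. Since $\rho U_j\le R(m)$, inequality \eqref{nec2} gives $p(y,m)\le R(m)$ for all $y<m$. Together with (A3) this means $g(m)=R(m)$, contrary to (A2). So $a<m$ and Lemma \ref{lem:asy} applies. Now \eqref{nec2} gives $p(y,a)\le R(a)+k_0(a)$ for $y<a$. For $y\ge a$ we have $p(y,a)\le R(a)$, by (A3) if $a>n$ and by (A2) if $a=n$. Thus $a\in\mathcal A$. Claims (i) and (ii) follow from Lemmas \ref{lem:beta} and \ref{lem:asy} and from \eqref{bounds}.

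\emph{Step 4: paths.} Let $Y$ be the reflected process and let $Y^j_t$ be the common spread after all rounds at time $t$. Put
\[
\varepsilon_j=\max\{|a_j-a|,\ |a_j^*-a|,\ |b_j^*-\beta(a)|,\ |b_j-\beta(a)|\}\to0 .
\]
The difference $Y^j-Y$ has finite variation and is zero before the first round at time $0$. It can increase in two ways only. One is a price increase, after which it equals $a_j^*-Y_t\le\varepsilon_j$. The other is the continuous reflection of $Y$ at $\beta(a)$, during which it is at most $b_j-\beta(a)\le\varepsilon_j$. So it never exceeds $\varepsilon_j$. Considering cuts and reflection at $a$ in the same way, we get $\sup_t|Y^j_t-Y_t|\le\varepsilon_j$.
\end{proof}

\begin{remark}\label{rem:conv}
The deadlock payoff in \eqref{J} enters this proof only through \eqref{nec2}. If deadlocks are declared inadmissible, Steps 1 and 2 still place the limit floors in $[n,m]$. Claims (i) and (iii) and the convergence $U_j\to U^0_a$ then hold whenever the limit floor is less than $m$.
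\end{remark}

\paragraph{A homogeneous good.}

\begin{cor}\label{cor}
Consider Example \ref{ex}(a) with $\mu=0$. Let $\mathcal P_\rho$ be the set of all limits of $N\rho U_j(x)/\Pi(m)$, over $x\in\rr$ and over sequences of matching equilibria with $c_j,\delta_j\to0$. As $\rho\to0$, in the Hausdorff distance,
\[
\mathcal P_\rho\longrightarrow\Big[\frac34,\ \frac{3N}{4N-1}\Big].
\]
\end{cor}

\begin{proof}
Here $q(u)=2\sinh(\theta u)$ with $\theta=\sqrt{2\rho}/\sigma$, and $R'(y)$ is proportional to $m-y$ on $[0,\Delta[$. For $a\in[0,m[$ and $L=\beta(a)-a\le\Delta$, the equation $G_a(\beta(a))=0$ reads
\[
\frac{m-a}{L}=\frac{\int_0^1u\sinh(\theta Lu)\,du}{\int_0^1\sinh(\theta Lu)\,du}.
\]
The right-hand side tends to $2/3$, so $\beta(a)\to(3m-a)/2$ uniformly in $a$. By \eqref{Uprime} and $k_0\le R(m)$, the derivative of $U_a^0$ stays bounded as $\rho\to0$. Hence \eqref{bounds} gives $\rho U^0_a-R(\beta(a))\to0$ uniformly.

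Put $\omega=1-a/m\in\,]0,1]$. Since $\Pi(x)=\Pi(m)\big(1-(1-x/m)^2\big)$ on $[0,\Delta]$, we obtain, uniformly in $a$ and $x$,
\[
\frac{N\rho U^0_a(x)}{\Pi(m)}\longrightarrow1-\frac{\omega^2}{4}.
\]
The condition $a\in\mathcal A$ is $\Pi(a)\le\rho U_a^0(a)$. In the limit it becomes $N(1-\omega^2)\le1-\omega^2/4$, that is, $\omega^2\ge4(N-1)/(4N-1)$. By Theorem \ref{thm:limit}, no other $\omega$ arises in the limit. By Theorem \ref{thm:exist}, each $\omega<1$ satisfying the strict inequality arises for all small $\rho$. The corresponding values of $1-\omega^2/4$ fill the interior of the stated interval.
\end{proof}

\section{Extensions of the model}\label{sec:ext}

\paragraph{Inelastic demand.} The market share rule used in \cite{ABGM} depends only on the price difference. With that rule and uncapped profits there is no monopoly spread, and the ceiling disappears.

\begin{prop}\label{prop:inel}
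Let $N=2$ and $\pi_i(\bx)=x_i\min\{1,(\Delta-x_i+x_j)^+/(2\Delta)\}$ for $j\ne i$. Let $\Delta\le a<\Delta+2\sqrt{\Delta/\theta_+}$. For small $c$ there is an equilibrium in which, from a common initial price $p_0$, the prices stay equal, never fall, and satisfy
\[
0\le P_t-\max\Big\{p_0,\ a+\max_{u\le t}S_u\Big\}\le a^*-a,\qquad a^*-a\sim\sigma\sqrt{2\theta_+c}.
\]
\end{prop}

\begin{proof}
Here $R(x)=x/2$. Let $U$ be constant on $]-\infty,a]$, with $\rho U(a)=a/2+1/(2\theta_+)$, and let $U'(x)=(1-e^{\theta_-(x-a)})/(2\rho)$ for $x\ge a$. Then $U$ is $C^1$ and nondecreasing, and $\LL U+R=0$ on $]a,\infty[$. Define $a^*$ by $U(a^*)=U(a)+c$; Taylor's formula gives its asymptotics. Use Definition \ref{def:cand} with $b=z=\infty$ and $\delta=\sqrt{2\Delta\rho c}$.

The function $g$ is nondecreasing, and $g(x)\le R(x)+(x-\Delta)^2/(8\Delta)$ for $x\ge0$. The bound on $a$ therefore gives \eqref{small1} for small $c$. For $x\ge\Delta$ and $0<d\le\Delta$,
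\[
p(x+d,x)-R(x)=\frac{d(\Delta-x-d)}{2\Delta}\le-\frac{d^2}{2\Delta},
\]
and for $d>\Delta$ the difference is at most $-\Delta/2$. This gives \eqref{small2}. Conditions (i)--(iii) now follow as in Theorem \ref{thm:exist}.

In Proposition \ref{prop:ver}, the upper bounds on $\pi_i$ and $V_i$ served only for integrability. Here $V_i$ is bounded below, and $\pi_i,V_i\le C(1+x_j^+)$. Under any deviation of $i$, the rival's price never exceeds the larger of its initial value and $a^*+\max_{u\le t}S_u$. So $\pi_i$ and $V_i$ are at most $C'(1+\max_{u\le t}|S_u|)$ along the play, and the proof applies. The bounds on $P_t$ follow from (M1).
\end{proof}

\paragraph{Equilibria outside the matching class.} Theorem \ref{thm:limit} does not extend to all equilibria. If retailers cut jointly, and answer any price difference by a deep price war, every profitable spread can be sustained. The additional hypotheses below hold in both parts of Example \ref{ex}.

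\begin{prop}\label{prop:folk}
Suppose, besides Assumption \ref{ass}, that $p(y,x)\le0$ for $y\le0$ and that $g(-\infty)=0$. Let $R(x_0)>0$. For small $c$ there is an equilibrium in which, after the rounds at time $0$, the spreads are equal and within $c^{2/5}$ of $x_0$.
\end{prop}

\begin{proof}
Put $\varepsilon=c^{2/5}$. On the diagonal, let everybody move to $x_0$ when $|x-x_0|\ge\varepsilon$. The resulting payoff $U$ equals $u_0=U(x_0)-c$ outside the band. If $\tau$ is the exit time of the common spread $Y$ from the band, then
\[
U(x)-u_0=\E_x\int_0^\tau e^{-\rho t}\big(R(Y_t)-\rho u_0\big)dt .
\]
Taking $x=x_0$ gives $R(x_0)-\rho u_0\sim\sigma^2c^{1/5}$, since $R$ varies by $O(c^{2/5})$ on the band. So, for small $c$, we have $R>\rho u_0>0$ on the band and $U\ge u_0$.

Fix $z<\min\{0,x_0-1\}$ with $g(z)<R(x_0)$. Off the diagonal, if $x_{\min}<z$, let the dearer retailers move to $x_{\min}$, and set $V_i=u_0-c\ind{x_i>x_{\min}}$. If $x_{\min}\ge z$, let everybody move to $z-1$, and set $V_i=u_0-c$.

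We apply Proposition \ref{prop:ver}. A deviation on the diagonal leads off it and yields at most $u_0\le U$. Off the diagonal, the rivals end the round at a common spread below $z$ and not above $x_i$. Moving, or staying above them, yields at most $u_0-c$. This proves (i). Condition (ii) reduces to $g(z)\le\rho(u_0-c)$, which holds for small $c$. For (iii), a retailer who has stopped moving either becomes the only dearest one forever, in which case $\tau_\infty=\infty$, or is in a deadlock at a spread $y<z$. In the latter case $\pi_i\le0<\rho u_0=\rho V_i$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For symmetric retailers who can move together and react at once, we have constructed exact Markov perfect equilibria of the price management game and described the small-cost limits of the matching ones. In these equilibria the single fourth-root scale of \cite{Basei} splits into three: the continuation region has length of order one, cuts are of order $c^{1/3}$, and increases of order $c^{1/2}$. An arbitrarily small intervention cost is thus compatible with substantial price rigidity, and with profits well above the competitive level.

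The construction uses symmetry, the translation invariance of the wholesale price, and simultaneous price increases. We do not know whether it survives unequal costs, mean reversion, or a positive reaction lag.

\end{document}
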